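\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}

\title{\bf Two $p$-adic Dimensions Cost $\Omega(\log n)$ Real Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representations over the $p$-adic numbers have been proposed as a compact alternative to real embeddings of hierarchical data. In the examples given so far, however, a real linear model catches up once it may choose its own embedding and use a few more coordinates.

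Is a bounded number of extra coordinates always enough? We prove that it is for one $p$-adic dimension, and that it is not for two. For every prime $p$, we give an explicit relation between $n$ entities and $n$ attributes that has a linear representation in $\Q_p^2$, while every real linear, Euclidean or hyperbolic representation needs $\Omega(\log n)$ dimensions. The real cost thus grows at least linearly with the depth of the hierarchy. The classical methods for bounding sign-rank give only constants for this relation, and our proof introduces a way of adding such bounds across levels. We also prove that nonlinear decoders do not close the gap: for any fixed real network architecture, with arbitrary embeddings and unlimited precision, the accuracy on an explicit distribution tends to that of a coin toss.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear model over learned embeddings is only as compact as the dimension it needs. Over $\R$ this quantity is the sign-rank, which has been studied since \citet{paturi1986}. \citet{martins2025} introduced a counterpart over $\Q_p$, in which an entity $x$ has an attribute $(w,b)$ when $|w^\top x+b|_p\le 1$. He encoded a semantic network in this way with very few coordinates, and argued that the reals offer no such construction. This raises a basic question for the subject. Can low-dimensional $p$-adic representations express something that low-dimensional real ones cannot?

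Later work developed gradient descent for $p$-adic models \citep{salazar2026} and universal approximation theorems \citep{kiss2026,guigon2026}, but does not answer this question. Parity separates the two fields when the real model must read the raw input, and the difficulty disappears when it may embed the input first. A tree is expensive to embed isometrically in Euclidean space, but its subtrees are cheap to classify (\S\ref{sec:one}). The bound of \citet{forster2002} gives separations that grow with $p$ or with the $p$-adic dimension, through finite geometries \citep{alon2016}. For a fixed prime and a fixed dimension it gives a constant.

This paper settles the question. We use the relation
\[
y\equiv ax+b \pmod{p^m}
\]
between entities $(x,y)$ and attributes $(a,b)$. It is linear in $\Q_p^2$ for every depth $m$. We show that it needs $\Omega(m)$ real dimensions, and more than $m/2$ when $p=2$ (Theorem~\ref{thm:linear}, \S\ref{sec:linear}). We then show that every fixed nonlinear real decoder has vanishing advantage over guessing (Theorem~\ref{thm:nonlinear}, \S\ref{sec:nonlinear}). We do not determine the exact growth of the real dimension; this and other questions are collected in \S\ref{sec:open}.

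The difficulty is that the relation looks simple to the usual tests. Without the modulus, it has bounded sign-rank \citep[see][]{goos2026}. With the modulus, it still contains monochromatic rectangles of constant density under every product distribution, by the results of \citet{chernikov2018} for $\Q_p$. The three classical lower-bound methods, based on VC dimension, average margin and rectangles, therefore stop at a constant \citep{hatami2022}. Topological methods pass this barrier for the partial Gap Hamming matrix \citep{hatami2023,frick2026}. Our argument is different: each level of the hierarchy imposes a constant cost, and we show that distinct levels cannot share the payment.

A related qualitative question appears in model theory, where \citet{walsberg2021} asks which fields can be encoded in the real field. There, field elements are encoded one at a time, and relations of any arity may serve as obstructions. Here the encoder sees a whole entity and has to preserve only one binary relation, so it has much more freedom.

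\paragraph{Notation.} We write $R_m=\Z/p^m\Z$, and identify its elements with $0,\dots,p^m-1$ when convenient. The convex hull is denoted by $\conv$, and $v_{\le j}$ denotes the first $j$ coordinates of a vector $v$. Asymptotic statements are for fixed $p$.

\section{Background}

\subsection{Linear representations and sign-rank}

A \textbf{relation} is a finite set $X$ of entities together with a family of subsets of $X$, called attributes.

\begin{definition}
A \textbf{linear representation} of dimension $N$ over $\mathbb K\in\{\Q_p,\R\}$ consists of an embedding $\tau:X\to\mathbb K^N$ and of parameters $w_A\in\mathbb K^N$, $b_A\in\mathbb K$ for each attribute $A$, such that
\[
z\in A\iff
\begin{cases}
|w_A^\top\tau(z)+b_A|_p\le 1 & \text{if }\mathbb K=\Q_p,\\
w_A^\top\tau(z)+b_A>0 & \text{if }\mathbb K=\R.
\end{cases}
\]
The least such $N$ is denoted by $\dim_{\mathbb K}$.
\end{definition}

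The embedding is an arbitrary table. We impose no continuity, margin or bound on precision. Up to an additive $1$, $\dim_\R$ is the \textbf{sign-rank} of the relation: the least rank of a real matrix that is positive where the relation holds and negative elsewhere.

\begin{fact}[\citealp{forster2002}]\label{fact:forster}
Let $M\in\{\pm1\}^{r\times r}$ have spectral norm $\|M\|$. Every real matrix with sign pattern $M$ has rank at least $r/\|M\|$.
\end{fact}

\subsection{Definable families}

To treat nonlinear decoders uniformly, fix an o-minimal structure on the real field \citep{dries1998}. A \textbf{definable family} of subsets of $\R^k$ is the family of fibers $\{v:(\theta,v)\in D\}$ of one definable set $D$. Definable families of functions are defined in the same way.

\begin{example}[neural networks]\label{ex:net}
The real field with the exponential function is o-minimal \citep{wilkie1996}. Hence the decision regions of any fixed architecture built from arithmetic, thresholds, ReLU, sigmoid, softmax and normalization form a definable family. The parameter $\theta$ collects all the weights.
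\end{example}

We need only the following consequence of cell decomposition \citep[Chapter~3]{dries1998}. It is obtained by decomposing $D$ and extending the boundary functions of its cells by zero.

\begin{fact}\label{fact:cells}
Let $\cS$ be a definable family of subsets of $\R^k$, and write $v=(v',v_k)$. There are an integer $C\ge1$, a definable family $\mathcal D$ of subsets of $\R^{k-1}$, and a definable family $\mathcal G$ of functions $\R^{k-1}\to\R$ with the following property. Each member of $\cS$ is a Boolean combination of $C$ conditions of the forms
\[
v'\in D,\qquad v_k<g(v'),\qquad v_k\le g(v')\qquad(D\in\mathcal D,\ g\in\mathcal G),
\]
and the form of each of the $C$ conditions does not depend on the member.
\end{fact}

For halfspaces one can take $C=3$, with halfspaces for $\mathcal D$ and affine functions for $\mathcal G$. We count the empty set and the whole space as halfspaces.

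\section{Linear Decoders}\label{sec:linear}

\subsection{Unidimensional case}\label{sec:one}

A single hierarchy is cheap over the reals, whatever its depth.

\begin{proposition}\label{prop:one}
If $\dim_{\Q_p}\le1$, then $\dim_\R\le2$. More generally, if a relation has a linear representation in $\Q_p^d$ in which each attribute reads only one coordinate, then $\dim_\R\le2d$.
\end{proposition}

The proof is in Appendix~\ref{app:one}. In the semantic network of \citet{martins2025}, every attribute except ``has leaves'' reads one coordinate. Constructions of that kind save at most a constant factor. A larger gap must come from attributes that mix coordinates.

\subsection{Multidimensional case}

\begin{definition}
For $d\ge2$ and $m\ge1$, the relation $\cL_{p,m,d}$ has entities $z=(x,y)\in R_m^{d-1}\times R_m$. Its attributes are the graphs
\[
\ell=\{(x,y): y=a^\top x+b\},\qquad a\in R_m^{d-1},\ b\in R_m.
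\]
When $d=2$ we call them lines.
\end{definition}

There are $n=p^{dm}$ entities and as many attributes. Membership in $\ell$ is the test $|p^{-m}(y-a^\top x-b)|_p\le1$, so $\dim_{\Q_p}\cL_{p,m,d}\le d$.

Put $h=(0,p^{m-1})$. For $z\in\ell$, the entities $z+th$ with $1\le t<p$ differ from $z$ only in the deepest digit of $y$. They do not belong to $\ell$, and we call them the \textbf{near misses} of $z$. Our main result applies even if the real model only has to rank each positive entity above its own near misses.

\begin{theorem}[real dimension grows with depth]\label{thm:linear}
Let $\tau:R_m^d\to\R^N$. Suppose that every attribute $\ell$ has a vector $w_\ell$ such that
\begin{equation}\label{eq:rank}
w_\ell^\top\tau(z)>w_\ell^\top\tau(z+th)\qquad\text{for all $z\in\ell$ and $1\le t<p$.}
\end{equation}
\begin{enumerate}
\item If $p=2$, then $N\ge \frac m4\,2^{(d-1)/2}$. If also $d=2$, then $N\ge1+\frac m2$.
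\item If $p$ is odd, then $N\ge\frac{m}{12(p-1)}$.
\end{enumerate}
Every real linear representation satisfies \eqref{eq:rank}. Hence, for every prime $p$,
\[
\dim_{\Q_p}\cL_{p,m,2}\le2\qquad\text{and}\qquad\dim_\R\cL_{p,m,2}=\Omega(m)=\Omega(\log n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. For $m=1$, part~1 is Forster's bound for the Hadamard matrix, up to a constant. The theorem says that \textbf{this bound is paid again for every digit}.

The same conclusion holds for hyperbolic embeddings \citep{nickel2017}, the standard real model of hierarchies.

\begin{corollary}
Suppose the entities of $\cL_{p,m,2}$ are embedded in a Euclidean, spherical or hyperbolic space of dimension $N$, and every attribute is cut out by a ball. Then $N=\Omega(m)$.
\end{corollary}

Indeed, in each geometry a ball is a halfspace after a lift to $\R^{N+1}$, onto the paraboloid, the sphere or the hyperboloid.

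\subsection{Why the cost accumulates}

A line can be tilted so that one piece of it stays fixed while a neighboring piece moves by $h$. This can be done at every level.

\begin{example}
Take $p=2$ and $m=2$, so $h=(0,2)$. The lines $y=0$ and $y=2x$ agree for even $x$ and differ by $h$ for odd $x$. The pattern repeats inside the even class: $y=0$ and $y=x$ agree at $x=0$ and differ by $h$ at $x=2$.
\end{example}

Give each piece of a line an \textbf{index}: the number of leading real coordinates needed to satisfy \eqref{eq:rank} on that piece. By convexity, all solutions using only these coordinates have the same sign in their last weight. For $p=2$, moving a piece by $h$ reverses this sign. Two neighboring pieces of equal index therefore demand opposite signs in one of the two ways of joining them, and that union needs another coordinate. On average the index gains at least $1/2$ per level, and it can never exceed $N$.

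Signed indices of this kind are familiar from the combinatorial lemmas of Tucker and of \citet{fan1952}. Here we average them over a hierarchy and combine them with Fact~\ref{fact:forster}.

\section{Nonlinear Decoders}\label{sec:nonlinear}

One real number of unlimited precision can store an entire entity. A nonlinear decoder might therefore hope to avoid Theorem~\ref{thm:linear}. We show that a decoder of bounded complexity fails even on average.

Take $d=2$. Draw a uniform line $\ell$, a uniform entity $z_+\in\ell$, and a uniform near miss $z_-$ of $z_+$. The task is to tell $z_+$ from $z_-$. A $p$-adic linear classifier does so without error.

\begin{theorem}[fixed real decoders cannot beat guessing]\label{thm:nonlinear}
For every definable family $\cS$ of subsets of $\R^N$ there is a constant $\gamma$ with the following property. Let $s\ge1$, $0<\varepsilon\le1$ and $m\ge(ps/\varepsilon)^\gamma$. Let $\tau:R_m^2\to\R^N$ be arbitrary. For each line $\ell$, let $\hat y_\ell(z)\in\{0,1\}$ be any Boolean function of $s$ tests $\tau(z)\in D$ with $D\in\cS$, where the function and the tests may depend on $\ell$. Then
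\[
\bigl|\Pr[\hat y_\ell(z_+)=1]-\Pr[\hat y_\ell(z_-)=1]\bigr|\le\varepsilon .
\]
If $\cS$ is the family of halfspaces, then $\gamma=2^{O(N)}$.
\end{theorem}

The proof, in Appendix~\ref{app:nonlinear}, removes the real coordinates one at a time. The last coordinate matters only through its quantile among the thresholds with which it is compared. As one moves through the hierarchy, this quantile is a bounded martingale, so it is almost constant over some long range of levels. On that range, a short discrete message can replace the coordinate. After $N$ steps only a message is left, and a short message cannot distinguish a line from its translates. The choice of range is an energy-increment argument, as in proofs of the regularity lemma \citep{tao2006}.

\begin{corollary}
On the balanced task above, and for all choices of embeddings and weights:
\begin{enumerate}
\item Every fixed architecture from Example~\ref{ex:net} has accuracy at most $\frac12+O(m^{-c})$, for some $c>0$ depending on the architecture. This holds even with separate weights for every attribute.
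\item For fixed $N$, a network whose first layer consists of threshold units needs $m^{\Omega(1)}$ such units to reach accuracy $0.51$, whatever function is applied to their outputs.
\end{enumerate}
\end{corollary}

The first item is the case $s=1$, and the second is the case of halfspaces. A real network does succeed if it is allowed to grow with the depth and to spell out the digits.

\begin{proposition}\label{prop:upper}
The relation $\cL_{p,m,2}$ is computed exactly from an embedding in $\R^{m+1}$ by networks with one hidden layer of at most $2pm$ threshold units per attribute. Moreover, $\dim_\R\cL_{p,m,2}\le2p^m$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\section{Open Problems}\label{sec:open}

\subsection{The exact real dimension}

Our bounds place $\dim_\R\cL_{p,m,2}$ between $\Omega(\log n)$ and $2\sqrt n$. We do not know which end is closer to the truth. A bound of the form $n^{\Omega(1)}$ would require the costs of different levels to multiply, whereas our argument adds them.

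\subsection{Wide embeddings with nonlinear decoders}

For threshold networks, the depth required by Theorem~\ref{thm:nonlinear} is polynomial in the number of units $s$ but doubly exponential in $N$. Is $N+s\ge m^{\Omega(1)}$ always necessary? By Proposition~\ref{prop:upper}, this would be optimal up to the exponent.

\subsection{Other primes}

\citet{martins2025} asks how the prime should be chosen. A quantitative form of this question is whether $\dim_{\Q_q}\cL_{p,m,2}=\Omega(m)$ for $q\ne p$. Both of our proofs use the order of $\R$, so neither applies directly.

\section{Conclusions}

The advantage of $p$-adic linear representations over real ones is a constant factor in dimension one and is unbounded from dimension two onward. It appears when attributes combine hierarchies through $p$-adic arithmetic. A real linear model then pays for every level, and no fixed nonlinear architecture can make up the difference. Whether natural data contain relations of this kind is an empirical question, and $\cL_{p,m,2}$ offers a synthetic benchmark on which the gap is provable.

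\appendix

\section{Segments and Tilting}

For an attribute $\ell$, a point $x\in R_m^{d-1}$ and $0\le e\le m$, define the \textbf{segment of depth $e$}
\[
\ell[x,e]=\{(x',y')\in\ell: x'\equiv x \pmod{p^e}\}.
\]
Segments are regarded as sets, so different attributes may share a segment. Those of depth $0$ are the attributes, and those of depth $m$ are single entities. Translation by $h$ permutes the segments of each depth in orbits of size $p$.

Throughout the appendices, $\ell$ and $x$ are independent and uniform, and $S_e=\ell[x,e]$. Thus $S_0\supset S_1\supset\dots\supset S_m$. For $e'\le e$, given $S_{e'}$, the segment $S_e$ is uniform among the segments of depth $e$ contained in $S_{e'}$.

\begin{lemma}[tilting]\label{lem:tilt}
Fix $x$, an integer $0\le k<m$, and $t\in\Z^{d-1}$. If $\ell$ has parameters $(a,b)$, let $\ell^t$ be the graph of
\[
x'\mapsto a^\top x'+b+p^{m-1-k}\,t^\top(x'-x).
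\]
Then $\ell\mapsto\ell^t$ permutes the attributes. For all $u\in\Z^{d-1}$ and $e>k$,
\[
\ell^t[x+p^ku,e]=\ell[x+p^ku,e]+(t^\top u)\,h .
\]
\end{lemma}

\begin{proof}
The map translates $(a,b)$ by a fixed vector. At $x'=x+p^ku+p^ev$ the added term is $p^{m-1}t^\top u+p^{m-1-k+e}t^\top v$. The second summand vanishes modulo $p^m$ because $e>k$.
\end{proof}

The next lemma is a form of the spectral estimate for points and lines modulo $p^m$ that appears, for example, in \citet{lafforgue2008}.

\begin{lemma}[cancellation]\label{lem:cancel}
Let $d=2$ and $e'\le e$. Let $F$ be a complex function on the segments of depth $e$, with $|F|\le1$ and $\sum_{t=0}^{p-1}F(S+th)=0$ for every $S$. Then
\[
\E\,\bigl|\E[F(S_e)\mid S_{e'}]\bigr|\le p^{-(e-e')/2}.
\]
\end{lemma}

\begin{proof}
Draw $x'$ uniformly subject to $x'\equiv x\pmod{p^{e'}}$, independently of $\ell$. Then
\[
\E\,\bigl|\E[F(S_e)\mid S_{e'}]\bigr|^2=\E\bigl[F(\ell[x,e])\,\overline{F(\ell[x',e])}\bigr].
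\]
Fix $x\not\equiv x'\pmod{p^e}$, and write $x'=x+p^ku$ with $k<e$ and $p\nmid u$. Replacing $\ell$ by $\ell^t$ preserves its distribution, fixes the first segment, and moves the second by $tuh$. Averaging over $t=0,\dots,p-1$ shows that this pair $(x,x')$ contributes zero. The remaining pairs have total probability $p^{e'-e}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

In dimension one, each positive region is a ball, the empty set, or all of $\Q_p$. Any two attributes are therefore nested or disjoint. A depth-first traversal of the resulting tree numbers the entities $1,\dots,n$ so that each nonempty attribute is an interval $[i_1,i_2]$. Embed $i$ as $(i,i^2)$. The interval is described by $-(i-i_1+\frac12)(i-i_2-\frac12)>0$, which is affine in the embedding. The empty attribute uses a negative constant. For the second statement, apply this to each coordinate and concatenate the embeddings. \qed

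\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{The index.} In both parts we construct a map $\Delta$ from the entities to $\R^{N'}$ or $\C^{N'}$ with two properties:
\begin{enumerate}
\item[(i)] translation by $h$ multiplies each coordinate of $\Delta$ by a fixed primitive $p$-th root of unity, which may depend on the coordinate;
\item[(ii)] $0\notin\conv\Delta(\ell)$ for every attribute $\ell$.
\end{enumerate}
For a segment $S$, let
\[
j(S)=\min\{j: v_{\le j}\ne0\text{ for all }v\in\conv\Delta(S)\}.
\]
By (ii), $1\le j(S)\le N'$. By (i), $j(S+h)=j(S)$. Finally, $S\subseteq S'$ implies $j(S)\le j(S')$.

\paragraph{Part 1: $p=2$.} Put $\Delta(z)=\tau(z)-\tau(z+h)$, so $N'=N$. Property (i) holds because $2h=0$, and (ii) follows from \eqref{eq:rank}. Let $H=2^{d-1}$.

Fix $\ell$, $x$ and $e<m$. Apply Lemma~\ref{lem:tilt} with $k=e$, and for $u,t\in\{0,1\}^{d-1}$ define
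\[
S^u=\ell[x+2^eu,\,e+1],\qquad P^t=\ell^t[x,e]=\bigcup_u\bigl(S^u+(t^\top u)h\bigr).
\]
List the $H$ numbers $j(S^u)$ as $\alpha_1\ge\dots\ge\alpha_H$, and the $H$ numbers $j(P^t)$ as $\beta_1\le\dots\le\beta_H$.

Fix $i\le H$. For each of the first $i$ segments $S^u$ in this list, we have $j(S^u)\ge\alpha_i$. Hence some $v^u\in\conv\Delta(S^u)$ has its first $\alpha_i-1$ coordinates equal to zero. For each of the first $i$ segments $P^t$, the projection of $\conv\Delta(P^t)$ to the first $\beta_i$ coordinates is compact and convex, and it avoids $0$. Hence some vector $f^t$ supported on these coordinates has positive inner product with all of $\conv\Delta(P^t)$.

By (i), $(-1)^{t^\top u}v^u\in\conv\Delta(P^t)$. Therefore
\[
\operatorname{sign}\langle f^t,v^u\rangle=(-1)^{t^\top u}.
\]
Only the coordinates $\alpha_i,\dots,\beta_i$ contribute to these inner products, so the $i\times i$ matrix that they form has rank at most $\beta_i-\alpha_i+1$. Its sign pattern is a submatrix of the Hadamard matrix of order $H$, and so has norm at most $\sqrt H$. Fact~\ref{fact:forster} gives
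\[
\beta_i-\alpha_i\ge\bigl\lceil i/\sqrt H\,\bigr\rceil-1 .
\]
Average this inequality over $i$, and then over $\ell$ and $x$. For fixed $t$ and $u$, the segment $P^t$ is distributed as $S_e$, and $S^u$ is distributed as $S_{e+1}$. Thus
\[
\E\,j(S_e)-\E\,j(S_{e+1})\ge\kappa_H:=\frac1H\sum_{i=1}^H\Bigl(\bigl\lceil i/\sqrt H\,\bigr\rceil-1\Bigr).
\]
Summing over $e$ gives $N\ge1+m\kappa_H$. Direct calculation gives $\kappa_2=\kappa_4=1/2$ and $\kappa_8=9/8$. For $H\ge16$ we have $\kappa_H\ge\sqrt H/2-1\ge\sqrt H/4$. So $\kappa_H\ge\sqrt H/4$ in all cases, which proves part~1.

\paragraph{Part 2: $p$ odd.} By setting all but one coordinate of $x$ to zero, we may assume $d=2$. Let $\zeta=\exp(2\pi\sqrt{-1}/p)$. Define $\Delta$ by the $N'=N(p-1)/2$ complex coordinates
\[
\Delta_{i,k}(z)=\sum_{t=0}^{p-1}\zeta^{-kt}\,\tau_i(z+th),\qquad 1\le i\le N,\quad 1\le k\le\tfrac{p-1}2,
\]
taken in any order. Then $\Delta_{i,k}(z+h)=\zeta^k\Delta_{i,k}(z)$, which is (i). For $z\in\ell$, condition \eqref{eq:rank} gives
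\[
2\re\sum_{i,k}(w_\ell)_i\,\Delta_{i,k}(z)=\sum_{t=1}^{p-1}w_\ell^\top\bigl(\tau(z)-\tau(z+th)\bigr)>0,
\]
which proves (ii).

For a segment $S$ of index $j$, put
\[
Z(S)=\{v_j: v\in\conv\Delta(S),\ v_{\le j-1}=0\}\subset\C .
\]
This set is nonempty, compact and convex, and it avoids $0$. Choose a unit complex number $\omega(S)$ such that $\re(\overline{\omega(S)}\,\xi)>0$ for all $\xi\in Z(S)$. Also choose $c(S)=\xi/|\xi|$ for some $\xi\in Z(S)$.

We have $Z(S+h)=\zeta^kZ(S)$, where $k$ is the frequency of coordinate $j$. By choosing $c$ on one segment of each orbit, we can thus arrange that $c(S+h)=\zeta^kc(S)$. Since $p$ is odd, $\zeta^k\ne1$ and $\zeta^{2k}\ne1$. Both $c$ and $c^2$ therefore satisfy the hypothesis of Lemma~\ref{lem:cancel}.

Fix $4\le e\le m$. Write $c=c(S_e)$, $\omega=\omega(S_{e-4})$ and $\sigma=\re(\bar\omega c)$. If $j(S_e)=j(S_{e-4})$, then $Z(S_e)\subseteq Z(S_{e-4})$, so $0<\sigma\le1$ and $\sigma^2-\sigma\le0$. In every case $\sigma^2-\sigma\le2$. Using $\sigma^2=\frac12+\frac12\re(\bar\omega^2c^2)$ and Lemma~\ref{lem:cancel}, we get
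\[
2\Pr[j(S_e)<j(S_{e-4})]\ \ge\ \E[\sigma^2-\sigma]\ \ge\ \frac12-\frac1{2p^2}-\frac1{p^2}\ \ge\ \frac13 .
\]
Hence $\E\,j(S_{e-4})-\E\,j(S_e)\ge1/6$. Summing over $e=4,8,\dots$ gives $N'\ge1+\lfloor m/4\rfloor/6\ge m/24$, which proves part~2. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

\paragraph{Setup.} Draw $t$ uniformly from $\{0,\dots,p-1\}$, independently of $\ell$ and $x$, and let $z=(x,ax+b)+th$. Put $\chi(0)=1$, and $\chi(t)=-1/(p-1)$ for $t\ne0$. Then $|\chi|\le1$, $\sum_t\chi(t)=0$, and
\begin{equation}\label{eq:adv}
\Pr[\hat y_\ell(z_+)=1]-\Pr[\hat y_\ell(z_-)=1]=p\,\E[\chi(t)\,\hat y_\ell(z)].
\end{equation}

Let $T_e=S_e+\Z h$ be the union of the $p$ translates of $S_e$. For $e'\le e$, the residue of the first coordinate modulo $p^e$ partitions $T_{e'}$, and $T_e$ is the part containing $z$. In particular, $(z,T_{e'})$ determines $T_e$.

Set $\cS_N=\cS$. Given $\cS_k$, apply Fact~\ref{fact:cells}, and let $\cS_{k-1}$ consist of the sets in $\mathcal D$ and the sets $\{v':g(v')<g'(v')\}$ with $g,g'\in\mathcal G$. This is again a definable family. Let $C$ be the largest of the $N$ constants obtained. For halfspaces, every $\cS_k$ consists of halfspaces and $C=3$.

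A \textbf{scheme} with $k$ coordinates, size $r$ and window $[e_0,e_1]$ consists of the following, possibly on an enlarged probability space:
\begin{enumerate}
\item[(a)] a random variable $W$ that determines $\ell$ and $T_{e_0}$, and given which $z$ is uniform on $T_{e_0}$;
\item[(b)] a message $M$, which is a function of $(z,T_{e_1})$ taking at most $2^r$ values;
\item[(c)] $r$ sets $D_1,\dots,D_r\in\cS_k$ determined by $W$ (repetitions are allowed);
\item[(d)] an output $Y\in\{0,1\}$ determined by $W$, $M$ and the outcomes of the tests $\tau(z)_{\le k}\in D_i$.
\end{enumerate}
The length of the window is $L=e_1-e_0$. The classifier $\hat y_\ell(z)$ is the output of a scheme with $N$ coordinates, size $s$ and window $[0,m]$, with $W=\ell$ and a constant message.

\begin{lemma}[removing a coordinate]\label{lem:remove}
Consider a scheme with $k\ge1$ coordinates, size $r$ and window length $L$. Let $0<\eta\le1$ and $\lambda=\lceil5Cr/\eta\rceil$. There is a scheme with $k-1$ coordinates, size $\lambda^5$ and window length $\lfloor L/\lambda^5\rfloor$ whose output differs from the original with probability at most $\eta$.
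\end{lemma}

\begin{proof}
Write $\tau(z)_{\le k}=(v',v_k)$. By Fact~\ref{fact:cells}, the tests can be replaced by at most $Cr$ conditions. Those of the form $v'\in D$ are kept. Each of the others is a \emph{comparison}, a bit
\[
B=\mathbf 1[v_k<g_W(v')]\qquad\text{or}\qquad B=\mathbf 1[v_k\le g_W(v')],
\]
where $g_W\in\mathcal G$ is determined by $W$. We estimate each comparison without testing $v_k$.

\emph{Step 1: the new window.} For a comparison $B$, put $Q^B_e=\E[B\mid z,T_e]$. As $e$ decreases, this is a martingale with values in $[0,1]$. Its increments over disjoint intervals are orthogonal, so their expected squares sum to at most $1$.

The window contains $\lambda^5$ consecutive intervals of length $\lfloor L/\lambda^5\rfloor$. Summing over all comparisons, we find one interval $[e_0',e_1']$ such that
\begin{equation}\label{eq:stable}
\E\,\bigl|Q^B_{e_0'}-Q^B_{e_1'}\bigr|\le\sqrt{Cr/\lambda^5}\le\lambda^{-2}\qquad\text{for every comparison $B$.}
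\end{equation}
This interval is the new window. Write $T=T_{e_0'}$. By (a), $z$ is uniform on $T$ given $(W,T)$. In particular, $z$ and $W$ are independent given $T$.

\emph{Step 2: the new variables.} Let $K=\lambda^4$. Given $T$, draw $W_1,\dots,W_K$ from the conditional law of $W$ given $T$, independently of each other and of $(z,W)$. Also draw independent uniform variables $U,U_1,\dots,U_K\in[0,1]$ to break ties. Let $W'$ consist of $W$, $T$ and all these variables. Then $W'$ satisfies (a) for the new window.

Let $\widehat Q^B$ be $Q^B_{e_1'}$ rounded down to a multiple of $\lambda^{-2}$. The new message consists of $M$ and all the values $\widehat Q^B$. Since $e_1'\le e_1$, it is a function of $(z,T_{e_1'})$. It uses at most $r+Cr\lambda^2\le\lambda^5$ bits.

\emph{Step 3: estimating a comparison.} Fix $B$, write $Q=Q^B_{e_0'}$, and condition on $(z,T)$. The pairs
\[
G=(g_W(v'),U)\qquad\text{and}\qquad G_i=(g_{W_i}(v'),U_i),\quad 1\le i\le K,
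\]
are then independent and identically distributed. Order them lexicographically. Let $\rho$ be the probability, given $G$, that an independent copy of $G$ exceeds $G$. Because of the tie-breaking variable, $\rho$ is uniform on $[0,1]$.

The event $B=1$ says that $G$ lies in an upward-closed set of probability $Q$. On this event $\rho\le Q$, and off it $\rho\ge Q$. Hence $B=\mathbf 1[\rho<Q]$ almost surely.

Let $\hat\rho$ be the fraction of indices $i$ with $G_i>G$, and put $\widehat B=\mathbf 1[\hat\rho<\widehat Q^B]$. This bit is determined by $W'$, the new message, and the $2K$ tests
\[
g_W(v')<g_{W_i}(v'),\qquad g_{W_i}(v')<g_W(v'),
\]
all of which belong to $\cS_{k-1}$. The total number of tests is at most $2CrK\le\lambda^5$.

We have $\E|\hat\rho-\rho|\le K^{-1/2}=\lambda^{-2}$. Together with \eqref{eq:stable} and the rounding error, this shows that
\[
\delta=|\hat\rho-\rho|+|\widehat Q^B-Q|
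\]
has expectation at most $3\lambda^{-2}$. If $\widehat B\ne B$, then almost surely $|\rho-Q|\le\delta$. Therefore
\[
\Pr[\widehat B\ne B]\le\Pr\bigl[|\rho-Q|\le1/\lambda\bigr]+\Pr[\delta>1/\lambda]\le\frac2\lambda+\frac3\lambda .
\]
Define the new output by using $\widehat B$ in place of each $B$. It differs from $Y$ with probability at most $5Cr/\lambda\le\eta$.
\end{proof}

\begin{lemma}[short messages do not help]\label{lem:base}
A scheme with no coordinates, size $r$ and window length $L$ satisfies $|\E[\chi(t)Y]|\le2^rp^{-L/2}$.
\end{lemma}

\begin{proof}
The output is a function of $W$ and $M$, so
\[
|\E[\chi(t)Y]|\le\sum_\mu\E\,\bigl|\E[\chi(t)\mathbf 1[M=\mu]\mid W]\bigr|,
\]
where $\mu$ ranges over the values of the message. For a segment $S$ of depth $e_1$, define
\[
F_\mu(S)=\frac1{p|S|}\sum_{z'\in S}\sum_{t'=0}^{p-1}\chi(t')\,\mathbf 1\bigl[M(z'+t'h,\,S+\Z h)=\mu\bigr].
\]
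Then $|F_\mu|\le1$. The set $S+\Z h$ is the same for all $p$ translates of $S$, and $\chi$ sums to zero, so $F_\mu$ sums to zero over these translates.

The variable $W$ determines $S_{e_0}=\ell\cap T_{e_0}$. By (a), given $W$, we have $z=z'+th$ with $z'$ uniform on $S_{e_0}$ and $t$ uniform and independent of $z'$. Thus
\[
\E[\chi(t)\mathbf 1[M=\mu]\mid W]=\E[F_\mu(S_{e_1})\mid S_{e_0}].
\]
Lemma~\ref{lem:cancel} bounds each of the at most $2^r$ terms by $p^{-L/2}$.
\end{proof}

\paragraph{Completing the proof.} Put $\eta=\varepsilon/(p(N+1))$ and apply Lemma~\ref{lem:remove} $N$ times. The successive sizes are $r_0=s$ and $r_{i+1}=\lceil5Cr_i/\eta\rceil^5$. With $\Lambda=6C/\eta$, we have $\Lambda r_{i+1}\le(\Lambda r_i)^6$, and so $r_i\le(\Lambda s)^{6^i}$. Setting $V=(\Lambda s)^{6^N}$, we obtain
\[
r_N\le V,\qquad r_1\cdots r_N\le V^2,\qquad 1/\eta\le V .
\]

Suppose $m\ge5V^3$. The final window has length $L=\lfloor m/(r_1\cdots r_N)\rfloor\ge4V$. By Lemma~\ref{lem:base}, the final output satisfies $|\E[\chi(t)Y]|\le2^Vp^{-2V}\le2^{-V}\le\eta$. It differs from $\hat y_\ell(z)$ with probability at most $N\eta$. Hence
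\[
|\E[\chi(t)\hat y_\ell(z)]|\le(N+1)\eta=\varepsilon/p,
\]
and \eqref{eq:adv} gives the required bound.

Finally, $\Lambda s=6C(N+1)\cdot ps/\varepsilon$ and $ps/\varepsilon\ge2$. Therefore $5V^3\le(ps/\varepsilon)^\gamma$ for
\[
\gamma=3+3\cdot6^N\bigl(1+\log_2(6C(N+1))\bigr).
\]
This depends only on $\cS$, and it is $2^{O(N)}$ when $C=3$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Embed $(x,y)$ as $(x_0,\dots,x_{m-1},y)$, where the $x_i$ are the base-$p$ digits of $x$. For the line $(a,b)$, let $a_i\in\{0,\dots,p^m-1\}$ be the residue of $ap^i$. The integer
\[
I=\sum_ia_ix_i+b-y
\]
is affine in the embedding and congruent to $ax+b-y$ modulo $p^m$. It satisfies $-p^m<I<(m(p-1)+1)p^m$. The indicator of the line is therefore
\[
\sum_{k=0}^{m(p-1)}\Bigl(\mathbf 1\bigl[I>kp^m-\tfrac12\bigr]-\mathbf 1\bigl[I>kp^m+\tfrac12\bigr]\Bigr),
\]
which uses at most $2pm$ threshold units.

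For the linear bound, number the entities by integers and embed $i$ as $(i,i^2,\dots,i^{2p^m})$. A line has $p^m$ entities $i_1,\dots,i_{p^m}$, and it is described by $\frac12-\prod_k(i-i_k)^2>0$. This is affine in the embedding. \qed

\end{document}
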